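# A Short Proof of the Guarantee for Distributed Partitioned Robust Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the D-PRO algorithm of Bogunovic, Mitrović, Scarlett, and Cevher, which maximizes a monotone submodular function across several machines while guarding against the removal of selected elements. Its known analysis rests on a separate robustness theorem for the centralized algorithm, and on the Lovász extension. We give a short, self-contained proof that uses neither. Robustness follows by iterating one elementary inequality, and the random partition is handled by linearity of expectation. The proof recovers the original guarantees for all admissible parameters. It also raises the asymptotic factors from about 0.194 to 1/4 when the removals are revealed in the last stage, and from about 0.075 to 1/6 when they are not.**

## I. Introduction

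The greedy algorithm maximizes a monotone submodular function under a cardinality constraint to within a factor $1-\frac1e$ [1]. However, it needs access to the whole ground set, and its output can lose all of its value when a few elements are deleted. The D-PRO algorithm of Bogunovic *et al.* [2] addresses both issues, and the main result of that work [2, Thm. 3.4] is a constant-factor guarantee for it.

In this paper, we prove that result from first principles. The idea is to keep all surviving elements fixed, and to track the value obtained when a single greedy bucket is restored to them. From one bucket size to the next, this value grows by a factor of at most $1+2/\eta$, where $\eta$ is the smallest bucket size. One more step of the same kind reaches the optimal set.

### A. Problem Statement

Let $V$ be a finite set, let $f:2^V\to\mathbb{R}_{\ge0}$, and write $f(v|X)=f(X\cup\{v\})-f(X)$. We assume that $f(\emptyset)=0$ and that $f$ is *monotone* and *submodular*, meaning that

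$$f(v|X)\ \ge\ f(v|Y)\ \ge\ 0\qquad\text{for all } X\subseteq Y\subseteq V,\ v\in V.$$

We let $\mathrm{OPT}(b,U)$ denote a maximizer of $f$ among the subsets of $U$ with at most $b$ elements.

The elements of $V$ are assigned independently and uniformly to $m$ machines, and machine $i$ receives the set $V_i$. Each machine forwards at most $k$ elements to a central machine, which selects a set $W$ of at most $k$ of them. The value attained is $f(W\setminus E)$, where $|E|\le\tau$. As in [2], the set $E\subseteq V$ is arbitrary but fixed before the partition is drawn, and there are two variants:

- *(E is given)* The central machine sees $E$, while the other machines do not.
- *(E is unknown)* No machine sees $E$.

### B. Related Work

The robust problem originates in [3], and its first constant-factor algorithms appeared in [4]. The only earlier proof of the D-PRO guarantee that we know of is the one in [2]. It inserts the guarantee for the centralized algorithm PRO [5], in a slightly stronger form than is stated there, into the Lovász extension argument of Barbosa *et al.* [6]. Most of the work lies in the PRO guarantee. Its proof derives three lower bounds on the surviving value, one of them through a pair of recursions, and combines them by two balancing arguments. Lemma 3.1 below replaces that entire proof, and does not need the bound of [1].

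Several of our ingredients are borrowed. Choosing one lightly damaged bucket per partition and comparing adjacent partitions comes from [5], and also appears in [7]. The two properties of the greedy algorithm that we use are those defining the "nice" algorithms of Mirrokni and Zadimoghaddam [8]. Lemma 3.2 is implicit in [6], and we prove it with the marginal weights used in [8], which go back to Edmonds [9]. To our knowledge, the new part is the single recursion (7), together with the treatment of the final greedy set and the optimal set as the last two links of the same chain.

## II. D-PRO Algorithm

We recall the algorithm of [2], which we leave unchanged. Logarithms have base two, and $\ell=\lceil\log\tau\rceil$.

The subroutine $\mathrm{GREEDY}(b,U)$ starts from $\emptyset$ and repeatedly adds a new element of $U$ with the largest marginal gain, until it has $b$ elements or $U$ is exhausted. Ties are broken consistently, for instance by a fixed order on $V$, so that

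$$v\notin\mathrm{GREEDY}(b,U\cup\{v\})\ \Longrightarrow\ \mathrm{GREEDY}(b,U\cup\{v\})=\mathrm{GREEDY}(b,U).\tag{1}$$

This is the one-element case of the property of GREEDY assumed in [2, Eq. (3)].

**Algorithm 1** $\mathrm{PRO}(U)$, with parameters $k,\tau,\eta\in\mathbb{N}_+$

1. Set $S_0\leftarrow\emptyset$.
2. For $i=0,\dots,\ell$, build *partition* $i$ by repeating the following $\lceil\tau/2^i\rceil$ times: form the *bucket* $\mathrm{GREEDY}(2^i\eta,\,U\setminus S_0)$, and add its elements to $S_0$.
3. Set $G\leftarrow\mathrm{GREEDY}(k-|S_0|,\,U\setminus S_0)$, and return $S_0\cup G$.

**Algorithm 2** D-PRO

1. Each machine $i$ computes $S_i=\mathrm{PRO}(V_i)$.
2. The central machine computes $T=\mathrm{PRO}(D)$, where $D=S_1\cup\dots\cup S_m$.
3. If $E$ is given, return a set $W\in\{S_1,\dots,S_m,T\}$ maximizing $f(W\setminus E)$. Otherwise, return $W=T$.

## III. Theoretical Guarantees

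Throughout this section, the parameters satisfy the hypotheses of [2, Thm. 3.4]:

$$\eta\ge4(\log k+1),\qquad 2\le\tau\le\frac{k}{5\eta(\log k+2)}.\tag{2}$$

### A. Preliminaries

**Constants.** Let $s=\sum_{i=0}^{\ell}\lceil\tau/2^i\rceil2^i\eta$ be the total capacity of the buckets, and let $r=k-s$. Since $\lceil\tau/2^i\rceil2^i\le2^\ell<2\tau$ and $1\le\ell\le\log k+1$, we obtain from (2) that

$$\frac{\ell}{\eta}\le\frac14,\qquad s\le2\tau\eta(\log k+2)\le\frac{2k}{5},\qquad r\ge\frac{3k}{5}\ge6\tau.\tag{3}$$

If $|U|\le k$, then $\mathrm{PRO}(U)=U$. If $|U|\ge k$, then every bucket is full and $|G|=r$. We state our bounds in terms of $\beta$, while [2] uses $\alpha$, where

$$\frac1\beta=\Big(1+\frac2\eta\Big)^{\ell}\Big(1+\frac kr\Big),\qquad\frac1\alpha=1+\frac{1+5\ell/\eta}{1-e^{-r/(k-\tau)}}.\tag{4}$$

**Light elements.** We call $v$ *light* for a nonempty set $B$ if $f(v|B)\le f(B)/|B|$. If GREEDY outputs $B$ and leaves an available element $v$ unselected, then $v$ is light for $B$. Indeed, each of the $|B|$ greedy steps gains at least $f(v|B)$, and these gains sum to $f(B)$.

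If $B\subseteq A$ and every element of $Y\setminus A$ is light for $B$, then monotonicity and submodularity give

$$f(A\cup Y)\ \le\ f(A)+\sum_{v\in Y\setminus A}f(v|B)\ \le\ \Big(1+\frac{|Y\setminus A|}{|B|}\Big)f(A).\tag{5}$$

**Rejected elements.** We say that $U$ *rejects* $v\in V$ if $v\notin\mathrm{PRO}(U\cup\{v\})$. In this case $|U|\ge k$. Moreover, applying (1) to each greedy call in turn shows that the runs on $U$ and $U\cup\{v\}$ build the same buckets and the same set $G$. The last call of the latter run leaves $v$ unselected, so *every rejected element is light for $G$*.

### B. Auxiliary lemmas

The first lemma is deterministic, and contains the whole robustness argument.

**Lemma 3.1:** Let $U\subseteq V$, $|E|\le\tau$, and $R=\mathrm{PRO}(U)\setminus E$. If $|X|\le k$ and $U$ rejects every element of $X\setminus R$, then

$$f(R)\ge\beta f(X).$$

In particular, this bound holds for every $X\subseteq U\setminus E$ with $|X|\le k$.

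*Proof:* If $X\subseteq R$, the claim follows from monotonicity. Otherwise, some element is rejected, so all buckets are full and $|G|=r$. We first show that

$$f(R\cup G)\le\Big(1+\frac2\eta\Big)^{\ell}f(R).\tag{6}$$

If $E\cap G=\emptyset$, then $R\cup G=R$ and (6) is immediate. If not, the buckets contain fewer than $\tau$ elements of $E$. Partition $i$ consists of at least $\tau/2^i$ disjoint buckets, so for each $i=0,\dots,\ell-1$ it has a bucket $B_i$ with $|B_i\cap E|<2^i$. In particular, $B_0\subseteq R$. We complete the sequence by setting $B_\ell=G$, so that $|B_\ell\cap E|\le\tau\le2^\ell$.

Let $1\le i\le\ell$. The elements of $B_i$ were available and left unselected when $B_{i-1}$ was built, so they are light for $B_{i-1}$. At most $2^i$ of them lie outside $R$, and $|B_{i-1}|=2^{i-1}\eta$. Hence, (5) with $A=R\cup B_{i-1}$, $B=B_{i-1}$, and $Y=B_i$ yields

$$f(R\cup B_i)\ \le\ f(R\cup B_{i-1}\cup B_i)\ \le\ \Big(1+\frac2\eta\Big)f(R\cup B_{i-1}).\tag{7}$$

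Iterating from $R\cup B_0=R$ proves (6).

The elements of $X\setminus R$ are rejected, and hence light for $G$. Applying (5) once more, with $A=R\cup G$, $B=G$, and $Y=X$, we get

$$f(X)\ \le\ f(R\cup G\cup X)\ \le\ \Big(1+\frac kr\Big)f(R\cup G)\ \le\ \frac{f(R)}{\beta}.$$

Finally, if $X\subseteq U\setminus E$, then each element of $X\setminus R$ lies in $U\setminus\mathrm{PRO}(U)$, and is therefore rejected by $U$. ∎

The second lemma is the only place where the distribution of the partition matters.

**Lemma 3.2:** Fix $O\subseteq V$, and let $Q$ be the set of elements of $O$ that $V_1$ rejects. Then

$$f(O)\le\mathbb{E}[f(O\cap D)]+\mathbb{E}[f(Q)].$$

*Proof:* For each $v\in O$, we have

$$\Pr[v\notin D]=\Pr[v\notin S_1\mid v\in V_1]=\Pr[v\in Q\mid v\in V_1]=\Pr[v\in Q].$$

The first equality holds by the symmetry of the machines, and the second by the definition of $Q$. The third holds because $V_1\cup\{v\}$ is independent of where $v$ is sent.

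Order $O$ arbitrarily, and let $w_v$ be the marginal gain of $v$ with respect to its predecessors in $O$. Telescoping gives $f(O)=\sum_{v\in O}w_v$. Together with submodularity, it also gives $f(X)\ge\sum_{v\in X}w_v$ for all $X\subseteq O$. Therefore,

$$\mathbb{E}[f(O\cap D)]+\mathbb{E}[f(Q)]\ \ge\ \sum_{v\in O}w_v\big(\Pr[v\in D]+\Pr[v\in Q]\big)\ =\ f(O).\qquad∎$$

The last lemma serves only to compare our constant with that of [2].

**Lemma 3.3:** $\beta\ge\alpha$.

*Proof:* Let $x=\ell/\eta$ and $u=(k-\tau)/r$. By (3), we have $x\le\frac14$ and $k/r\le u+\frac16$. Convexity and $e^{1/2}<\frac74$ give $(1+2/\eta)^\ell\le e^{2x}\le1+3x$. In addition, since $\tanh y\le y$ for $y\ge0$, we have $(1-e^{-1/u})^{-1}=\frac12+\frac12\coth\frac1{2u}\ge\frac12+u$. Thus,

$$\frac1\alpha-\frac1\beta\ \ge\ 1+(1+5x)\Big(u+\frac12\Big)-(1+3x)\Big(u+\frac76\Big)\ =\ 2xu+\frac13-x\ >\ 0.\qquad∎$$

### C. Statement of main result

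In each case below, the rightmost expression is the bound of [2, Thm. 3.4].

**Theorem 3.4:** Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let $k,\tau,\eta$ satisfy (2). For any number of machines and any fixed $E$ with $|E|\le\tau$, the output $W$ of D-PRO satisfies the following.

(i) If $E$ is given, then

$$\mathbb{E}[f(W\setminus E)]\ \ge\ \frac\beta2\,f(\mathrm{OPT}(k,V\setminus E))\ \ge\ \frac\alpha2\,f(\mathrm{OPT}(k-\tau,V\setminus E)).$$

(ii) If $E$ is unknown, then

$$\mathbb{E}[f(W\setminus E)]\ \ge\ \frac{\beta^2}{1+\beta}\,f(\mathrm{OPT}(k,V\setminus E))\ \ge\ \frac{\alpha^2\big(1-\frac\tau k\big)}{2}\,f(\mathrm{OPT}(k-\tau,V\setminus E)).$$

Moreover, suppose that $k\to\infty$ with $\tau=o\big(\frac{k}{\eta\log k}\big)$ and $\eta\ge\log^2k$. Then $\alpha\to\frac{e-1}{2e-1}>0.387$ and $\beta\to\frac12$, so the factors $\frac\beta2$ and $\frac{\beta^2}{1+\beta}$ tend to $\frac14$ and $\frac16$.

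*Proof:* Take $O=\mathrm{OPT}(k,V\setminus E)$ in Lemma 3.2. Applying Lemma 3.1 with $(U,X)=(D,O\cap D)$ and with $(U,X)=(V_1,Q)$, we obtain

$$\beta f(O)\ \le\ \mathbb{E}[f(T\setminus E)]+\mathbb{E}[f(S_1\setminus E)].\tag{8}$$

**Case 1:** When $E$ is given, each term on the right of (8) is at most $\mathbb{E}[f(W\setminus E)]$. This gives the first inequality in (i).

**Case 2:** When $E$ is unknown, we have $W=T$. Lemma 3.1 with $(U,X)=(D,S_1\setminus E)$ gives $f(S_1\setminus E)\le f(T\setminus E)/\beta$. Substituting into (8) gives the first inequality in (ii).

In both cases, the second inequality follows from $\alpha\le\beta\le1$ and $f(O)\ge f(\mathrm{OPT}(k-\tau,V\setminus E))$. In the asymptotic regime, we have $\ell/\eta\to0$ and $\tau/k\to0$, while (3) gives $s=o(k)$ and hence $r/k\to1$. The limits now follow from (4). ∎

*Remark 3.5:* Lemma 3.1 with $U=V$ shows that the centralized algorithm satisfies $f(\mathrm{PRO}(V)\setminus E)\ge\beta f(\mathrm{OPT}(k,V\setminus E))$ for all $|E|\le\tau$ simultaneously. This reproves the guarantee imported as [2, Thm. 3.1], and improves its asymptotic factor from $0.387$ to $\frac12$.
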